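# A Short Convergence Proof for Hybrid Approximate Proximal Point Algorithms in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set in a uniformly convex and uniformly smooth Banach space $E$. Suppose that $T:C\to E^*$ is continuous, $f\in E^*$, and $S:C\to C$ is relatively nonexpansive and has a fixed point. Ceng, Guu, and Yao (2009) proved that two hybrid proximal algorithms converge in norm to a fixed point of $S$ solving the variational inequality $\mathrm{VI}(T-f,C)$, provided that the steps are defined, the parameters are suitably controlled, a proximal residual tends to zero, and $S$ is uniformly continuous. We give a short proof of both theorems from textbook properties of the space and its duality mapping. It needs neither the convexity of the fixed point set nor the Kadec–Klee property, and it shows that the continuity assumption on $S$ can be deleted.

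## 1. Introduction

Let $E$ be a real Banach space that is uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty, closed, and convex. For $T:C\to E^*$ and $f\in E^*$, the problem $\mathrm{VI}(T-f,C)$ asks for a point $x\in C$ with

$$\langle y-x,Tx-f\rangle\ge 0\quad\forall y\in C. \tag{1.1}$$

Alber [1] studied this problem by means of the duality mapping $J$, the functional $\phi$, and the generalized projection $\Pi$, all recalled in Section 2. To reach a solution that is also fixed by a mapping $S:C\to C$, Ceng, Guu, and Yao [2] added a proximal step to two iterations of Qin and Su [3]. Given $x_n\in C$ and $\lambda_n>0$, this step selects $\tilde x_n\in C$ such that

$$\langle y-\tilde x_n,Jx_n-J\tilde x_n\rangle\le\lambda_n\langle y-\tilde x_n,T\tilde x_n-f\rangle\quad\forall y\in C. \tag{1.2}$$

Their algorithms start at any $x_0\in C$ and use parameters $\alpha_n,\beta_n\in[0,1]$.

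**Algorithm 1.1** (Ishikawa type). For $n\ge0$, take $\tilde x_n$ as in (1.2) and set

$$\begin{aligned}
z_n&=J^{-1}\big(\beta_nJ\tilde x_n+(1-\beta_n)JS\tilde x_n\big),\\
y_n&=J^{-1}\big(\alpha_nJ\tilde x_n+(1-\alpha_n)JSz_n\big),\\
C_n&=\{v\in C:\phi(v,y_n)\le\alpha_n\phi(v,\tilde x_n)+(1-\alpha_n)\phi(v,z_n)\},\\
Q_n&=\{v\in C:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}&=\Pi_{C_n\cap Q_n}x_0.
\end{aligned}$$

**Algorithm 1.2** (Halpern type). Define $\tilde x_n$, $Q_n$, and $x_{n+1}$ in the same way, but with

$$\begin{aligned}
y_n&=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)JS\tilde x_n\big),\\
C_n&=\{v\in C:\phi(v,y_n)\le\alpha_n\phi(v,x_0)+(1-\alpha_n)\phi(v,\tilde x_n)\}.
\end{aligned}$$

As in [2], the existence of $\tilde x_n$ is a standing assumption. Algorithm 1.1 also presupposes $z_n\in C$, since it evaluates $Sz_n$. This is tacit in [2], and Remark 3.5 shows how to proceed when it fails.

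The main theorems of [2] give strong convergence of both algorithms for continuous $T$ and for uniformly continuous, relatively nonexpansive $S$ with a fixed point. They require conditions on the parameters and the residual condition

$$\langle x_n-\tilde x_n,T\tilde x_n-f\rangle\to0. \tag{1.3}$$

The projection step goes back to Haugazeau [4], and its use for nonexpansive and relatively nonexpansive mappings was developed in [5, 6]. General convergence principles for it are due to Bauschke and Combettes [7] and to Aoyama, Kohsaka, and Takahashi [8]; see also Combettes and Nguyen [9, Proposition 2.5]. An argument along those lines needs the principle itself, the closedness and convexity of the target set, and a verification that weak cluster points belong to that set. The continuity assumption of [3] was relaxed in [10] for a different algorithm with nested sets; see also [11].

The aim of this paper is a direct proof for the original algorithms that quotes neither such a principle nor any lemma stated in [2]. Three observations make it short.

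1. Substituting $y=x_n$ in (1.2) controls the proximal step at once. This replaces the computation [2, (3.17)] and the two lemmas behind it.
2. In Algorithm 1.1, the definition of an asymptotic fixed point can be applied to $\{z_n\}$. Then $Sx_n$ never appears, and $S$ need not be continuous.
3. As soon as one weak cluster point is known to be fixed by $S$, the inequality defining $Q_n$ forces the whole sequence to converge to it in norm. The same inequality shows that the projection onto the fixed point set is unique. So we do not need the convexity of that set, the Kadec–Klee property, or a passage from subsequences to the full sequence.

The induction and the monotonicity argument that open our proof are the standard ones of [5–7]. The description (3.1) of $Q_n$ appears in [9, (2.14)], and our final estimate is a counterpart of the Cauchy estimate used with nested sets in [10, 11]. The contribution here is the economy of the argument built from these known tools.

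*Notation.* Arrows $\to$ and $\rightharpoonup$ indicate norm and weak convergence, respectively, and $F(S)$ is the fixed point set of $S$.

## 2. Preliminaries

Throughout, $E$ and $C$ are as in Section 1. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts [12, 13].

- The space $E$ is reflexive, and $\|\cdot\|^2$ is strictly convex and differentiable with derivative $2J$.
- The mapping $J$ is bijective, and both $J$ and $J^{-1}$ are uniformly norm continuous on bounded sets.

Put $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$. Directly from this definition,

$$(\|u\|-\|v\|)^2\le\phi(u,v)\le(\|u\|+\|v\|)^2, \tag{2.1}$$

$$\phi(v,u)+\phi(u,a)-\phi(v,a)=2\langle v-u,Ja-Ju\rangle. \tag{2.2}$$

Taking $a=v$ in (2.2) gives

$$\phi(u,v)\le2\langle u-v,Ju-Jv\rangle. \tag{2.3}$$

We write $\Pi_Kx$ for the minimizer of $\phi(\cdot,x)$ over $K$ when there is exactly one. The function $\phi(\cdot,x)$ is continuous, strictly convex, and coercive. Hence it is weakly lower semicontinuous, and $\Pi_Kx$ exists for every nonempty closed convex set $K$.

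A point $p\in C$ is an *asymptotic fixed point* of $S$ if $u_n\rightharpoonup p$ and $u_n-Su_n\to0$ for some sequence $\{u_n\}\subset C$. The mapping $S$ is *relatively nonexpansive* if all such points lie in $F(S)$ and

$$\phi(w,Sx)\le\phi(w,x)\quad\forall w\in F(S),\ x\in C. \tag{2.4}$$

When $F(S)\neq\emptyset$, (2.1) and (2.4) show that $S$ maps bounded sets to bounded sets.

Our only lemma is known (see, e.g., [14]), and its substantial implication is due to Kamimura and Takahashi [15]. We prove it by a short argument in the style of Šmulian's differentiability criterion.

**Lemma 2.1.** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $E$, at least one of them bounded. The following conditions are equivalent, and they imply that both sequences are bounded:*

$$\text{(i) } a_n-b_n\to0;\qquad\text{(ii) } Ja_n-Jb_n\to0;\qquad\text{(iii) }\phi(a_n,b_n)\to0.$$

*Proof.* Each condition gives $\|a_n\|-\|b_n\|\to0$, and hence boundedness. The uniform continuity of $J$ and $J^{-1}$ on bounded sets makes (i) and (ii) equivalent, and they imply (iii) by (2.3).

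Assume (iii). Given $\varepsilon>0$, choose $\delta>0$ such that $\|J(a_n+h)-Ja_n\|\le\varepsilon$ for all $n$ and all $\|h\|\le\delta$. For such $h$, (2.2) and (2.3) give

$$2\langle h,Jb_n-Ja_n\rangle\le\phi(a_n+h,a_n)+\phi(a_n,b_n)\le2\delta\varepsilon+\phi(a_n,b_n).$$

Taking the supremum over $h$ yields $\|Jb_n-Ja_n\|\le\varepsilon+\phi(a_n,b_n)/(2\delta)$, and (ii) follows. $\square$

We write $a_n\sim b_n$ when these conditions hold. By (i), this is an equivalence relation on bounded sequences.

## 3. Main Results

The first theorem contains [2, Theorem 3.1], which assumes in addition that $S$ is uniformly continuous and that $\{\lambda_n\}$ converges.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f\in E^*$, let $T:C\to E^*$ be continuous, and let $S:C\to C$ be relatively nonexpansive with $F(S)\ne\emptyset$. In Algorithm 1.1, suppose that at each step $\tilde x_n$ exists and $Sz_n$ is defined, that (1.3) holds, and that*

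$$\limsup_{n\to\infty}\alpha_n<1,\qquad\beta_n\to1,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty.$$

*Then $x_n\to\Pi_{F(S)}x_0$, and this point solves $\mathrm{VI}(T-f,C)$.*

*Proof.* **Step 1: the projections exist, and $F(S)\subset C_n\cap Q_n$.** The terms $\|v\|^2$ cancel in the definition of $C_n$. Thus $C_n$ and $Q_n$ are cut out of $C$ by continuous affine inequalities, and are closed and convex.

Let $w\in F(S)$. The convexity of $\|\cdot\|^2$ on $E^*$ gives

$$\phi(w,y_n)\le\alpha_n\phi(w,\tilde x_n)+(1-\alpha_n)\phi(w,Sz_n),$$

so $w\in C_n$ by (2.4). Also $w\in Q_0=C$. If $w\in Q_n$, then $C_n\cap Q_n$ is nonempty, so the minimizer $x_{n+1}$ exists. The derivative of $\phi(\cdot,x_0)$ at $x_{n+1}$ in the direction $w-x_{n+1}$ is then nonnegative. This derivative is $2\langle w-x_{n+1},Jx_{n+1}-Jx_0\rangle$, so $w\in Q_{n+1}$, which completes the induction.

**Step 2: $x_{n+1}\sim x_n\sim\tilde x_n$.** Put $d_n=\phi(x_n,x_0)$. By (2.2), the definition of $Q_n$ reads

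$$Q_n=\{v\in C:\phi(v,x_n)\le\phi(v,x_0)-d_n\}. \tag{3.1}$$

Taking $v=w\in F(S)$ gives $d_n\le\phi(w,x_0)$, so $\{x_n\}$ is bounded by (2.1). Taking $v=x_{n+1}$ gives $0\le\phi(x_{n+1},x_n)\le d_{n+1}-d_n$. Hence $d_n$ increases to a limit $d$ with

$$d\le\phi(w,x_0)\quad\forall w\in F(S), \tag{3.2}$$

and $x_{n+1}\sim x_n$. Moreover, (2.3) and (1.2) with $y=x_n$ give

$$\phi(x_n,\tilde x_n)\le2\langle x_n-\tilde x_n,Jx_n-J\tilde x_n\rangle\le2\lambda_n\langle x_n-\tilde x_n,T\tilde x_n-f\rangle\to0.$$

**Step 3: some weak cluster point of $\{x_n\}$ lies in $F(S)$.** The sequence $\{S\tilde x_n\}$ is bounded, $x_{n+1}\in C_n$, and $\liminf_n(1-\alpha_n)>0$. Using Lemma 2.1 and Step 2, we therefore obtain in succession

$$\begin{aligned}
&Jz_n-J\tilde x_n=(1-\beta_n)(JS\tilde x_n-J\tilde x_n)\to0, &&\text{so } z_n\sim x_n;\\
&\phi(x_{n+1},y_n)\le\alpha_n\phi(x_{n+1},\tilde x_n)+(1-\alpha_n)\phi(x_{n+1},z_n)\to0, &&\text{so } y_n\sim x_n;\\
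&(1-\alpha_n)(JSz_n-J\tilde x_n)=Jy_n-J\tilde x_n\to0, &&\text{so } Sz_n\sim x_n.
\end{aligned}$$

By reflexivity, some subsequence satisfies $x_{n_k}\rightharpoonup q\in C$. Then $z_{n_k}\rightharpoonup q$ and $z_{n_k}-Sz_{n_k}\to0$, so $q\in F(S)$.

**Step 4: conclusion.** Weak lower semicontinuity gives $\phi(q,x_0)\le d$. By (3.2), the minimum of $\phi(\cdot,x_0)$ over $F(S)$ is therefore $d$, and it is attained at $q$. Any minimizer $p$ lies in every $Q_n$, so (3.1) yields

$$\phi(p,x_n)\le d-d_n\to0,$$

that is, $x_n\to p$. Thus the minimizer is unique, and $x_n\to q=\Pi_{F(S)}x_0$.

By Step 2, $\tilde x_n\to q$ and $Jx_n-J\tilde x_n\to0$. Divide (1.2) by $\lambda_n$ and let $n\to\infty$. Since $T$ is continuous, we obtain $0\le\langle y-q,Tq-f\rangle$ for every $y\in C$. $\square$

In particular, [3, Theorem 2.1] holds without uniform continuity.

**Corollary 3.2.** *Let $E$, $C$, $S$, $\{\alpha_n\}$, and $\{\beta_n\}$ be as in Theorem 3.1. Run Algorithm 1.1 with $\tilde x_n=x_n$ in place of (1.2), and suppose that each $Sz_n$ is defined. Then $x_n\to\Pi_{F(S)}x_0$.*

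*Proof.* For $T\equiv f$ and $\lambda_n=1$, the choice $\tilde x_n=x_n$ satisfies (1.2) and (1.3). $\square$

The next theorem contains [2, Theorem 3.3].

**Theorem 3.3.** *Let $E$, $C$, $f$, $T$, $S$, and $\{\lambda_n\}$ be as in Theorem 3.1. In Algorithm 1.2, suppose that each $\tilde x_n$ exists, that (1.3) holds, and that $\alpha_n\to0$. Then $x_n\to\Pi_{F(S)}x_0$, and this point solves $\mathrm{VI}(T-f,C)$.*

*Proof.* For $w\in F(S)$, convexity now gives $\phi(w,y_n)\le\alpha_n\phi(w,x_0)+(1-\alpha_n)\phi(w,S\tilde x_n)$, so $w\in C_n$ by (2.4). The rest of Steps 1 and 2 is unchanged. In place of the three lines of Step 3 we have

$$\begin{aligned}
&\phi(x_{n+1},y_n)\le\alpha_nd_{n+1}+(1-\alpha_n)\phi(x_{n+1},\tilde x_n)\to0, &&\text{so } y_n\sim x_n;\\
&Jy_n-JS\tilde x_n=\alpha_n(Jx_0-JS\tilde x_n)\to0, &&\text{so } S\tilde x_n\sim x_n.
\end{aligned}$$

Since also $\tilde x_n\sim x_n$, any weak subsequential limit $q$ of the bounded sequence $\{x_n\}$ is an asymptotic fixed point of $S$. Hence $q\in F(S)$, and Step 4 applies word for word. $\square$

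**Corollary 3.4** ([3, Theorem 2.2]). *Let $E$, $C$, and $S$ be as in Theorem 3.1, and let $\alpha_n\to0$. If Algorithm 1.2 is run with $\tilde x_n=x_n$ in place of (1.2), then $x_n\to\Pi_{F(S)}x_0$.*

*Proof.* Apply Theorem 3.3 with $T\equiv f$ and $\lambda_n=1$. $\square$

*Remark 3.5.* The tacit requirement $z_n\in C$ holds whenever $J(C)$ is convex, for instance when $C=E$ or $E$ is a Hilbert space. It can fail otherwise. In $\mathbb R^2$ with the $\ell^4$ norm, let $C$ be the segment joining the unit coordinate vectors $e_1,e_2$, and take $S\equiv e_2$, $T\equiv f$, $x_0=e_1$, and $\beta_0=1/2$. Then $z_0=(2^{-1/2},2^{-1/2})\notin C$.

To remove the requirement, put $z_n'=\Pi_Cz_n$ and use $Sz_n'$ instead of $Sz_n$ in the definition of $y_n$. This changes nothing when the original algorithm is defined, and Theorem 3.1 remains true. Indeed, the derivative argument of Step 1 and (2.2) give $\phi(v,z_n')\le\phi(v,z_n)$ for all $v\in C$. With $v=w$, this preserves the inclusion $F(S)\subset C_n$. With $v=x_n$, it gives $z_n'\sim x_n$ once $z_n\sim x_n$ is known. The last displayed line of Step 3 now yields $Sz_n'\sim x_n$, and the proof ends as before with $z_n'$ in place of $z_n$.
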